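# Recording length for blind separation of variance-dependent sources: a low-degree lower bound and a matching algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyvärinen and Hurri showed that sources coupled through temporally correlated variances can be separated without a model of the coupling. We ask how many samples this takes when the number $n$ of sources is large. We consider whitened square mixtures with sub-Gaussian innovations and bounded variances that are constant on known windows of length $L$, where $4\le L\le n$. We assume that the principal components of the variance signals with eigenvalues of about $n/r$ or more tell the sources apart. Up to arbitrarily small powers of $n$, the critical length is

$$T^*=\operatorname{median}\{r^2/L,\ n\sqrt r,\ n^2/L\}.$$

Above $T^*$, a polynomial-time method separates the sources. Between $n$ and $T^*$, exhaustive search separates them, but in the worst case over the class no low-degree polynomial estimator is asymptotically better than the zero estimator. Thus, dependencies between the variances can reduce the length needed by such efficient methods from quadratic to nearly linear.

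*Key words:* blind source separation, dependent component analysis, nonstationary variance, sample complexity, low-degree polynomials

## 1 Introduction

In blind source separation, we observe $T$ samples of

$$x(t)=As(t), \tag{1}$$

where neither the $n\times n$ matrix $A$ nor the source vector $s(t)$ is known. The classical solutions require independent sources that are nongaussian [5] or have time-varying variances [16].

Hyvärinen and Hurri [9] removed the independence requirement. They wrote each source as

$$s_i(t)=v_i(t)y_i(t), \tag{2}$$

with independent white innovations $y_i$ and arbitrarily coupled activity levels $v_i$. They gave a contrast whose population maximum separates the sources whenever the lagged covariance matrix of the squared sources has full rank. Since the coupling is never modelled, they called the method double-blind. Later work has supplied estimating functions [10] and identifiability under other conditions [11,13,17].

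For large $n$, identifiability says little about how much data a feasible method needs. Auddy and Yuan [1] showed that independent component analysis needs about $n$ samples with unlimited computation, but about $n^2$ with low-degree polynomial estimators. Bi et al. [3] study the reduction from quadratic to linear sample size when variances change across environments. We know of no earlier result that locates the computational threshold as a function of the dependencies between the variances.

Here, we locate it for a whitened, piecewise constant version of the model in [9]. Two numbers matter: the time $L$ over which the variances stay constant, and the number $r$ of strong common activity patterns. When $r$ is small, these patterns can be learned blindly and used to pool distant parts of the recording. We give an algorithm that does so. We then construct examples on which low-degree polynomials fail just below the length that the algorithm needs. The examples are noiseless square mixtures in which every source is identifiable.

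We first define the model (Section 2). Then we state the threshold and describe the algorithm (Section 3). Section 4 gives the examples and the lower bound, and Section 5 discusses related methods and limitations.

## 2 Model with strong common activity patterns

### 2.1 Motivation

Suppose that many sources become active together, as in independent subspace analysis [8]. Their shared variance signal then gives a large eigenvalue in the covariance matrix of the variances. If the $n$ sources form $r$ such groups, these eigenvalues are of order $n/r$.

The full-rank condition in [9] concerns the smallest singular value of such a matrix. For the recording length, the large eigenvalues turn out to be decisive. We therefore classify mixtures by how far down the spectrum one must go before all the sources look different. No group structure is assumed.

### 2.2 Definition of model

Let $1\le r\le n$, $4\le L\le n$ and $0<\gamma\le1$. The class $\mathcal M(r,L,\gamma)$ consists of the mixtures (1)–(2) with the following properties.

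1. The matrix $A=(a_1,\dots,a_n)$ is orthogonal, as it is after spatial whitening.
2. The $y_i(t)$ are independent, with zero mean and unit variance. Their sub-Gaussian norms are bounded by a fixed constant, large enough to admit the Gaussian law.
3. The recording consists of $B=T/L$ known windows of length $L$. On window $b$, we have $v_i(t)^2=1+F_{ib}$, where $F\in[-1,1]^{n\times B}$ is unknown.
4. Let $K=FF^\top/B$, and obtain $K_r$ from $K$ by setting to zero all eigenvalues below $\gamma n/r$. Then, with $e_i$ denoting the coordinate vectors,

$$(e_i-e_j)^\top K_r(e_i-e_j)\ge\gamma\qquad\text{for all }i\ne j. \tag{3}$$

Random variances that are independent of $y$ are covered by conditioning. The matrix $K$ is the time-averaged version of the matrix used in [9], for two instants in one window. Since $\operatorname{tr}K\le n$, the rank of $K_r$ is at most $r/\gamma$. The rank of $K$ is unrestricted.

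The classes grow with $r$. For $r=n$, condition (3) holds as soon as any two variance signals have mean squared difference at least $3\gamma$.

To remove the indeterminacies of order and sign, we estimate

$$\Pi=\sum_{i=1}^n(a_i\otimes a_i)(a_i\otimes a_i)^\top,$$

the orthogonal projector onto the span of the matrices $a_ia_i^\top$. The error of an estimate is

$$\operatorname{err}(\hat\Pi)=\|\hat\Pi-\Pi\|_F^2/n. \tag{4}$$

The estimate $0$ has error $1$. The projector built from an orthogonal matrix $\hat A$ has error $2-\frac2n\sum_{ij}(\hat a_i^\top a_j)^4$, which vanishes exactly at separation.

An *estimator of degree $D$* is a matrix $\hat\Pi$ whose entries are polynomials of degree at most $D$ in the data. Below, $\|\cdot\|$ is the Euclidean or operator norm, and $C,c$ are positive constants that may change from line to line.

## 3 The critical recording length

### 3.1 Main result

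Define

$$T^*=\max\Big\{\frac{r^2}{L},\ \min\Big(n\sqrt r,\frac{n^2}{L}\Big)\Big\}. \tag{5}$$

Since $r\le n$, this is the median of the three quantities. The following theorem is proven in Appendix C.

**Theorem 1** *Fix $0<\delta<1$. Let $n\to\infty$ through powers of two, with $\gamma=(\log n)^{-5}$ and $n^{1+\delta}\le T\le n^3$. The parameters $r$ and $L$ may vary with $n$.*

*(i) If $T\ge n^\delta T^*$, a polynomial-time algorithm, given $r$, $L$ and $\gamma$, has error tending to zero in probability, uniformly over $\mathcal M(r,L,\gamma)$.*

*(ii) If $T\le n^{-\delta}T^*$, every estimator of degree at most $n^{\delta/30}$ has expected error at least $1-o(1)$ on some member of $\mathcal M(r,L,\gamma)$ with Gaussian innovations.*

*(iii) Whatever the value of $T^*$, an exhaustive search has error tending to zero in probability, uniformly over $\mathcal M(r,L,\gamma)$.*

The three terms have a simple interpretation. Using each window on its own takes $n^2/L$ samples. Learning the time courses of the common patterns takes $r^2/L$ samples. Once these are known, separating the sources takes $n\sqrt r$ samples.

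For bounded $L$, the threshold is of order $n\sqrt r$ up to $r=n^{2/3}$, and of order $r^2$ from there on. For long windows, it stops growing with $r$ once it reaches $n^2/L$.

### 3.2 A double-blind algorithm

In each window $b$, take four disjoint parts of $\lfloor L/4\rfloor$ samples. Let $S_b^{(k)}$ be the average of $x(t)x(t)^\top-I$ over part $k$. Multiplying statistics from different parts removes bias, as the nonzero lag does in [9]. Write $\operatorname{ad}(S)$ for the linear map $X\mapsto SX-XS$ on $n\times n$ matrices.

The algorithm has a parameter $h$, specified in Theorem 2. If $T\ge hn^2/L$, it sets $P=I$ and goes directly to step 3.

1. *Learn the time courses.* Let $G$ be the symmetric part of the $B\times B$ matrix with entries $\operatorname{tr}(S_b^{(1)}S_{b'}^{(2)})$. Let $P_0$ project onto its eigenvectors with eigenvalues above $2\lambda$, where $\lambda=\gamma^2Bn/(96r)$.
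2. *Discard influential windows.* Obtain $P$ from $P_0$ by zeroing row and column $b$ whenever $(P_0)_{bb}>64\operatorname{tr}(P_0)/(\gamma B)$.
3. *Find the matrices that nearly commute with the pooled covariances.* Let $\mathcal L$ be the symmetric part of
$$\frac1B\sum_{b,b'}P_{bb'}\operatorname{ad}(S_b^{(3)})\operatorname{ad}(S_{b'}^{(4)}). \tag{6}$$
Return the projector $\hat\Pi$ onto its $n$ lowest eigenvectors.

The following guarantee is proven in Appendix A.

**Theorem 2** *There is a constant $C$, depending only on the sub-Gaussian bound, with the following property. Let $0<\epsilon<1$ and $h=(C\log T/(\gamma\epsilon))^C$. If $T\ge h^3T^*$, then on every member of $\mathcal M(r,L,\gamma)$, with probability at least $1-1/T$,*

$$\|\hat\Pi-\Pi\|\le\epsilon\qquad\text{and}\qquad\operatorname{err}(\hat\Pi)\le2\epsilon^2.$$

This also gives the mixing matrix. By [18, Theorem 1.1], if $\|\hat\Pi-\Pi\|\le(\log n)^{-3}$, a randomized polynomial-time algorithm recovers all the $a_i$ up to sign, with vanishing error and high probability.

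## 4 Examples that attain the threshold

Divide the sources into $N$ groups of size $m=2^d$. Label the sources within a group by $\omega\in\{\pm1\}^d$. Divide the time points into $B'$ *cells* of at most $L'$ points each. A cell need not be an interval. For source $\omega$ of group $g$, and for $t$ in cell $\beta$, put

$$v_{g,\omega}(t)^2=1+\frac14\xi_{g,\omega,\beta}+\frac1{4d}\sum_{l=1}^d\omega_l\,\eta_{g,l,\beta}. \tag{7}$$

All the $\xi$ and $\eta$ are independent uniform signs, and the last term is absent when $d=0$. Thus each source has a private variance signal, and each group shares $d$ further signals. The innovations are standard Gaussian, and $A$ is uniformly distributed on the orthogonal group, independently of the sources.

The following lower bound is proven in Appendix B.

**Theorem 3** *There are absolute constants $C,c>0$ such that, in model (7), if $D\ge1$ and*

$$B'L'^2\le cN^2/D^{24},$$

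*then every estimator of degree $D$ has $\mathbb E\operatorname{err}(\hat\Pi)\ge1-C/N$. This holds even if the estimator knows the cells.*

The bound does not depend on the group size. We use it in two ways.

**Dependent groups.** Let the cells be the windows. Then $\mathbb EK\succeq I/16$, so the population full-rank condition of [9] holds, and Theorem 3 gives the barrier $N^2/L$. Appendix C shows that, for $d\ge1$ and in the setting of Theorem 1, the example belongs to $\mathcal M(N,L,\gamma)$ with high probability. For bounded $L$ and $N\ge n^{2/3}$, the two bounds therefore meet on this very family, at $T\approx(n/m)^2$.

The extreme cases show the size of the effect. With $d=0$, the sources are independent and the barrier is $n^2/L$. With $N=1$, we have added only $\log_2n$ weak common signals to the same private ones, and $n^{1+\delta}$ samples suffice in polynomial time.

**Recurring states.** Let $d=0$, and distribute the windows among about $\min(B,r)$ cells. The variance vector then moves among that many fixed states. Theorem 3 gives the barrier $\min(n\sqrt r,n^2/L)$.

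## 5 Discussion

Several ingredients of the algorithm have precedents. Near-commuting matrices were used for simultaneous block diagonalization by Maehara and Murota [12], and sums of Kronecker products were used for tensor PCA in [7]. Step 1 resembles the use of the short side of a tensor unfolding in [14]. The point of step 1 here is that the time courses can be learned well before the mixing matrix can.

Low-degree estimation bounds were developed by Schramm and Wein [19], and our proof constructs a dual certificate in the sense of Sohn and Wein [20]. The certificate is a locally unbiased estimator, as in Bhattacharyya's bound [2]. We obtain it by passing from natural to mean parameters in an exponential family. The same change of variables removes reducible diagrams in field theory [6].

The results have limitations. A low-degree bound does not exclude all polynomial-time algorithms: lattice methods overcome such bounds in some noiseless discrete problems [23]. Our upper bound is for a polynomial-time algorithm, which we have not shown to be a low-degree estimator. We have also assumed exact whitening and known windows, and we have not optimized logarithmic factors. An extension to smoothly varying variances would be useful.

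To conclude, the dependencies that the double-blind method was designed to tolerate can also shorten the recording it needs. Within the class considered, and relative to low-degree estimators, Eq. (5) gives the size of this gain.

## A Proof of Theorem 2

The algorithm is orthogonally equivariant, so we take $A=I$. Then

$$S_b^{(k)}=\operatorname{diag}(f_b)+W_b^{(k)},$$

where $f_b$ is column $b$ of $F$, and the symmetric matrices $W_b^{(k)}$ are independent and centered. Put $\rho=n/L\ge1$ and $q=\lceil10\log T\rceil$. Note that $T\ge T^*\ge n$.

We write $X\lesssim Y$ if $X\le C(\log T)^CY$ outside an event of probability $T^{-10}$. Only $O(B)$ such events occur below. The constant in $h$ is chosen last.

### A.1 Concentration

Consider at most $T$ independent centered random matrices $Y_j$ with dimensions at most $T^2$. The matrix moment inequality [4, Theorem A.1], after symmetrization and Hermitian dilation, gives

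$$\Big(\mathbb E\Big\|\sum_jY_j\Big\|^q\Big)^{1/q}\le C\sqrt q\,\sigma+Cq\max_j(\mathbb E\|Y_j\|^q)^{1/q}, \tag{A.1}$$

where $\sigma^2=\max(\|\sum\mathbb EY_jY_j^\top\|,\|\sum\mathbb EY_j^\top Y_j\|)$. Markov's inequality turns this into a bound of type $\lesssim$.

For $W=W_b^{(k)}$, a fixed matrix $M$ and $p\ge2$, the Hanson–Wright inequality [21] gives

$$(\mathbb E|\operatorname{tr}(MW)|^p)^{1/p}\le Cp\|M\|_F/\sqrt L. \tag{A.2}$$

Take $p=2$ and $M$ of rank one, and sum over an eigendecomposition. This yields

$$\mathbb E\,WMW\preceq C\,\frac{\operatorname{tr}M}{L}\,I\quad\text{for }M\succeq0,\qquad\text{so}\qquad\mathbb EW^2\preceq C\rho I. \tag{A.3}$$

Each sample contributes to $W$ a matrix whose norm has $q$-th moment norm at most $Cqn/L$. Hence (A.1) gives

$$(\mathbb E\|W\|^q)^{1/q}\le Cq^2\rho. \tag{A.4}$$

Let $\mathcal W_k$ be the $n^2\times B$ matrix with columns $\operatorname{vec}W_b^{(k)}$. For a fixed matrix $\Lambda$, apply (A.1) to the summands $\Lambda\operatorname{vec}(W_b^{(k)})e_b^\top$. By (A.2) and Minkowski's inequality,

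$$\|\Lambda\mathcal W_k\|\lesssim(\sqrt B\,\|\Lambda\|+\|\Lambda\|_F)/\sqrt L. \tag{A.5}$$

### A.2 The pooling matrix

We show that $0\preceq P\preceq I$ and that, for some $R\ge1$,

$$P_{bb}\le R/B,\qquad\rho\sqrt R\le B/\sqrt h,\qquad w^\top Pw\ge\gamma B/16, \tag{A.6}$$

for all $b$ and all $w=F^\top(e_i-e_j)$ with $i\neq j$.

If $T\ge hn^2/L$, then $P=I$ and (A.6) holds with $R=B$. Otherwise $T^*<n^2/(h^2L)$, and (5) implies

$$r\le n/h,\qquad T\ge h^3\max(r^2/L,\ n\sqrt r). \tag{A.7}$$

Let $\Lambda$ extract the diagonal of a matrix and project it onto the range of $F$. For $u\in\mathbb R^B$,

$$u^\top Gu=\|Fu\|^2+\langle Fu,\Lambda(\mathcal W_1+\mathcal W_2)u\rangle+u^\top\mathcal W_1^\top\mathcal W_2u.$$

Since $\|\Lambda\|\le1$ and $\|\Lambda\|_F^2\le B$, (A.5) gives $\|\Lambda\mathcal W_k\|^2\lesssim B/L$. We also have $\|\mathcal W_1\|\lesssim(\sqrt B+n)/\sqrt L$ by (A.5), and $\|\mathcal W_1\|_F\lesssim n\sqrt{B/L}$ by (A.2). Conditioning on $\mathcal W_1$ and using (A.5) again,

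$$\|\mathcal W_1^\top\mathcal W_2\|\lesssim B/L+\rho\sqrt B.$$

By (A.7), the right side is at most $2Bn/(hr)$. We bound the cross term by $|\langle a,b\rangle|\le(\|a\|^2+\|b\|^2)/2$. For our choice of $h$, it follows that

$$\tfrac12F^\top F-\lambda I\preceq G\preceq\tfrac32F^\top F+\lambda I.$$

Thus $\|Fu\|^2\ge\frac23\lambda\|u\|^2$ on the range of $P_0$, and $\|Fu\|^2\le6\lambda\|u\|^2$ on its orthogonal complement. Since $\|F\|_F^2\le nB$, we obtain

$$\operatorname{tr}P_0\le144r/\gamma^2,\qquad\|F(I-P_0)\|^2\le6\lambda.$$

Fix $w=F^\top(e_i-e_j)$, whose entries lie in $[-2,2]$. Project $w$ onto the right singular vectors of $F$ with squared singular values at least $\gamma Bn/r$, and normalize the result to a unit vector $u$. By (3), $\langle w,u\rangle\ge\sqrt{\gamma B}$.

We can write $u=F^\top z$ with $\|z\|^2\le r/(\gamma Bn)$. Therefore $\|(I-P_0)u\|^2\le6\lambda\|z\|^2\le\gamma/16$, and

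$$\|P_0w\|\ge\langle w,P_0u\rangle\ge\sqrt{\gamma B}-2\sqrt B\cdot\sqrt\gamma/4=\sqrt{\gamma B}/2.$$

Step 2 discards at most $\gamma B/64$ windows. Zeroing these entries changes $w$ by at most $\sqrt{\gamma B}/4$ in norm, so $w^\top Pw\ge\gamma B/16$. The other two claims in (A.6) hold with $R=10^4r/\gamma^3$, by step 2 and (A.7).

### A.3 The commutator operator

Condition on $P$, which is independent of parts 3 and 4. Let $\mathcal L_0$ be (6) without noise. It multiplies $e_ie_j^\top$ by $w^\top Pw/B$, where $w=F^\top(e_i-e_j)$. Its kernel is therefore the range of $\Pi$, and its other eigenvalues are at least $\gamma/16$.

For fixed symmetric matrices $M_b$, we claim that

$$\Big\|\sum_b\operatorname{ad}(W_b^{(k)})\operatorname{ad}(M_b)\Big\|\lesssim\sqrt\rho\,\Big\|\sum_bM_b^2\Big\|^{1/2}+\rho\max_b\|M_b\|. \tag{A.8}$$

Since $\operatorname{ad}(W)=W\otimes I-I\otimes W$, it suffices to bound $\sum W_b\otimes M_b$ and $\sum W_bM_b$. By (A.3), both sums have $\sigma^2\le C\rho\|\sum M_b^2\|$. For the second sum, this uses $\operatorname{tr}\sum M_b^2\le n\|\sum M_b^2\|$. Now (A.1) and (A.4) give (A.8).

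Put

$$M_b'=\sum_{b'}P_{bb'}\operatorname{diag}(f_{b'}),\qquad M_b''=\sum_{b'}P_{bb'}W_{b'}^{(4)}.$$

By (A.6), $\|Pe_b\|^2\le R/B$ and $|P_{bb'}|\le R/B$. Each row of $F$ has norm at most $\sqrt B$, so

$$\Big\|\sum_b(M_b')^2\Big\|\le B,\qquad\|M_b'\|\le\sqrt R.$$

By (A.1), (A.3), (A.4) and $\rho\sqrt R\le B$,

$$\|M_b''\|\lesssim\sqrt{\rho R/B}+\rho R/B\le2\sqrt R,$$

$$\Big\|\sum_b(M_b'')^2\Big\|^{1/2}=\Big\|\sum_b(Pe_b)\otimes W_b^{(4)}\Big\|\lesssim\sqrt{\rho R}+\rho\sqrt{R/B}\le2\sqrt{\rho R}.$$

The operator $B(\mathcal L-\mathcal L_0)$ is the symmetric part of

$$\sum_b\operatorname{ad}(W_b^{(3)})\operatorname{ad}(M_b'+M_b'')+\sum_b\operatorname{ad}(W_b^{(4)})\operatorname{ad}(M_b').$$

Apply (A.8) to both sums, conditioning on part 4 for the first. Then

$$\|\mathcal L-\mathcal L_0\|\lesssim\sqrt{\rho/B}+\rho\sqrt R/B\le2h^{-1/4}.$$

The Davis–Kahan theorem gives $\|\hat\Pi-\Pi\|\le C\|\mathcal L-\mathcal L_0\|/\gamma\le\epsilon$. The bound on the error follows because $\hat\Pi-\Pi$ has rank at most $2n$. ∎

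## B Proof of Theorem 3

### B.1 Reduction to a sum of independent vectors

Add four artificial points $p_1,\dots,p_4$, called *probes*, which belong to no cell. At the probes, $v_i=1$, and the vectors $s(p_j)$ are independent standard Gaussian. The vectors $x(p_j)=As(p_j)$ are then standard Gaussian and independent of $A$ and the data.

For one group, with $i$ running over its $m$ sources, define a random vector $Z$ with coordinates

$$Z_{tt'}\propto\sum_is_i(t)s_i(t'),\qquad Z_{tt}\propto\sum_i\big(s_i(t)^2-v_i(t)^2\big),\qquad Z_\beta\propto\sum_i\xi_{i,\beta}.$$

Here $\{t,t'\}$ runs over unordered pairs of distinct points, probes included, $t$ over points, and $\beta$ over cells. Each coordinate is scaled to unit variance, by a factor of order $m^{-1/2}$.

Conditioning on the variances shows that the coordinates are centered and uncorrelated. By Bernstein's inequality, $\mathbb Ee^{c|Z_e|}\le2$ for every coordinate $e$, uniformly in $m$. Define also

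$$\phi=m^{-1/2}\sum_is_i(p_1)s_i(p_2)s_i(p_3)s_i(p_4),\qquad\mathbb E\phi^2=1.$$

The groups give independent copies $(Z^g,\phi^g)$. Put $Y=\sum_gZ^g$ and $\tau=N^{-1/2}\sum_g\phi^g$.

Since $\sum_\omega\omega_l=0$, Eq. (7) gives $\sum_iv_i(t)^2=m+\frac14\sum_i\xi_{i,\beta}$ for $t$ in cell $\beta$. Consequently:

(P) Every within-group inner product $\sum_is_i(t)s_i(t')$, including $t=t'$, is an affine function of $Z_{tt'}$ and the coordinate of the cell of $t$, if $t$ has a cell.

Given an estimator of degree $D$, view it as a four-way array and set

$$f=\langle\hat\Pi,\ x(p_1)\otimes\cdots\otimes x(p_4)\rangle.$$

The same contraction of $\Pi$ equals $\sqrt n\,\tau$. Let $\bar f$ be the average of $f$ over $A$, with all the $s(t)$ fixed. Integration over the probes and Jensen's inequality give

$$\mathbb E\langle\hat\Pi,\Pi\rangle=\sqrt n\,\mathbb E\bar f\tau,\qquad\mathbb E\|\hat\Pi\|_F^2=\mathbb Ef^2\ge\mathbb E\bar f^2. \tag{B.1}$$

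The function $\bar f$ is an orthogonally invariant polynomial of degree at most $D+4$ in the vectors $s(t)$. Such a polynomial is a polynomial in their inner products [22]. By (P), $\bar f$ is thus a polynomial in $Y$ of degree at most $D'=\lfloor D/2\rfloor+2$.

We shall prove that

$$|\mathbb E\bar f\tau|\le CN^{-1/2}(\mathbb E\bar f^2)^{1/2}. \tag{B.2}$$

This proves the theorem. Indeed, with $u^2=\mathbb E\bar f^2/n$, (B.1) and (B.2) give an expected error of at least $1-2CuN^{-1/2}+u^2\ge1-C^2/N$.

### B.2 A certificate

For one group and small $\theta$, define

$$\mathbb E_\theta\psi=\frac{\mathbb E\,\psi e^{\theta\cdot Z}}{\mathbb E\,e^{\theta\cdot Z}},\qquad\mu(\theta)=\mathbb E_\theta Z.$$

The map $\mu$ is analytic, vanishes at zero, and has Jacobian $I$ there. Hence there is a unique convergent power series $\Phi(\mu)=\sum_\alpha\Phi_\alpha\mu^\alpha$ such that $\mathbb E_\theta\phi=\Phi(\mu(\theta))$. Write $(N)_k=N(N-1)\cdots(N-k+1)$.

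**Lemma 1** *If $\bar f$ is a polynomial in $Y$ of degree at most $D'\le N$, then*

$$(\mathbb E\bar f\tau)^2\le N\,\mathbb E\bar f^2\sum_{|\alpha|\le D'}\frac{\alpha!\,\Phi_\alpha^2}{(N)_{|\alpha|}}.$$

*Proof.* Let $\alpha$ list the coordinates $j_1,\dots,j_k$, with multiplicity. Let $U_\alpha$ be the average of $Z_{j_1}^{g_1}\cdots Z_{j_k}^{g_k}$ over all ordered tuples of distinct groups. The coordinates are centered and orthonormal. Hence the $U_\alpha$ are orthogonal, with $\mathbb EU_\alpha^2=\alpha!/(N)_k$.

When every group is tilted by $\theta$, the mean of $U_\alpha$ is $\mu(\theta)^\alpha$. So $U=\sum_{|\alpha|\le D'}\Phi_\alpha U_\alpha$ satisfies

$$\mathbb E\big[(\phi^1-U)e^{\theta\cdot Y}\big]=O(\|\theta\|^{D'+1}).$$

Differentiating at zero shows that $\phi^1-U$ is orthogonal to $\bar f$. By exchangeability of the groups, $\mathbb E\bar f\tau=\sqrt N\,\mathbb E\bar f\phi^1=\sqrt N\,\mathbb E\bar fU$. The Cauchy–Schwarz inequality finishes the proof. ∎

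### B.3 The coefficients

Let $J$ be a set of points containing the probes. Let $\mathcal B$ be a set of cells that includes all cells meeting $J$. We call the set of coordinates $Z_{tt'}$ with $t,t'\in J$ (equality allowed) and $Z_\beta$ with $\beta\in\mathcal B$ a *local set*.

If $\theta$ is supported on a local set, so is $\mu(\theta)$. Indeed, for $t\notin J$ the tilt does not involve $y(t)$, and integrating over $y(t)$ gives $\mathbb E_\theta Z_{tt'}=0$. For $\beta\notin\mathcal B$, the variable $Z_\beta$ is independent of the tilt. Thus the restriction of $\Phi$ to a local set can be computed within that set.

**Lemma 2** *If $\alpha$ is supported on a local set of $\nu$ coordinates, then $|\Phi_\alpha|\le C(C\nu^2)^{|\alpha|}$.*

*Proof.* Take complex $\theta$ supported on this set, with $\|\theta\|_1\le c$. By the exponential moment bound and convexity, $|\mathbb Ee^{\theta\cdot Z}|\ge1/2$. By Cauchy–Schwarz, $\mathbb E_\theta\phi$ and all tilted moments of $Z$ of order at most three are bounded by a constant. Hence

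$$|\partial\mu_e/\partial\theta_{e'}-\mathbf 1_{e=e'}|\le C\|\theta\|_1.$$

On the polydisc $\|\theta\|_\infty\le\epsilon_0=c/\nu^2$, with $c$ small, the map $\theta\mapsto\theta-\mu(\theta)$ is therefore a $\frac12$-contraction in the maximum norm. So $\mu$ has a holomorphic inverse on the polydisc of radius $\epsilon_0/2$, and $|\Phi|\le C$ there. Cauchy's estimate gives the claim. ∎

View $\alpha$ as a multigraph on the points. A factor $\mu_{tt'}$ is an edge, or a loop if $t=t'$, and a factor $\mu_\beta$ is a mark on cell $\beta$. Loops count twice in degrees. A cell is *used* if it carries a mark or an endpoint of an edge.

**Lemma 3** *Suppose $\Phi_\alpha\neq0$. Then every probe has odd degree and every other point has even degree. Moreover, at least four edges, counted with multiplicity, leave each used cell.*

*Proof.* Changing the sign of $s(t)$ preserves the distribution. It negates the $Z_{tt'}$ with $t'\ne t$, and it negates $\phi$ exactly when $t$ is a probe. This proves the statement on degrees.

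Now fix a cell $\beta$ and split the coordinates into three sets. The set $\mathrm I$ contains $Z_\beta$ and the pairs and loops inside the cell. The set $\mathrm X$ contains the pairs with exactly one point in the cell. The set $\mathrm O$ contains the rest. We must show that, near zero,

$$\Phi(\mu_{\mathrm O},\mu_{\mathrm I},\mu_{\mathrm X})=\Phi(\mu_{\mathrm O},0,0)+O(\|\mu_{\mathrm X}\|^4). \tag{B.3}$$

Write $\theta_{\mathrm X}\cdot Z_{\mathrm X}=\sum_{t\in\beta}\sum_is_i(t)\zeta_i(t)$. Here $\zeta(t)$ is a linear combination of the vectors $s(t')$ outside the cell, with scalar coefficients linear in $\theta_{\mathrm X}$. Integrating out the cell leaves, on the outside variables, a weight proportional to $e^{\theta_{\mathrm O}\cdot Z_{\mathrm O}}H$, where

$$H=\mathbb E_{\theta_{\mathrm I}}\exp\sum_{t\in\beta}\sum_is_i(t)\zeta_i(t)$$

and the expectation is over the cell alone.

The law of the cell, tilted by $\theta_{\mathrm I}$, has two symmetries. We may change the sign of any one source throughout the cell. We may also multiply all labels $\omega$ coordinatewise by a fixed sign vector, and these permutations act transitively on the sources. Hence moments of odd order vanish, and

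$$\mathbb E_{\theta_{\mathrm I}}s_i(t)s_j(t')=\mathbf 1_{i=j}\,\Gamma_{tt'},$$

with $\Gamma$ independent of $i$. Through third order in $\theta_{\mathrm X}$, the Taylor expansion of $H$ is therefore

$$1+\frac12\sum_{t,t'\in\beta}\Gamma_{tt'}\sum_i\zeta_i(t)\zeta_i(t').$$

By (P), this equals $1+\chi_0+\chi\cdot Z_{\mathrm O}$, where $\chi_0$ and $\chi$ are nonrandom and quadratic in $\theta_{\mathrm X}$. So $H$ agrees through third order with $\exp(\chi_0+\chi\cdot Z_{\mathrm O})$. To this order, the cell merely shifts the natural parameter of the outside variables.

Put $\theta'=(\theta_{\mathrm O}+\chi,0,0)$. The exponential moments allow differentiation under the expectation, so

$$\mathbb E_\theta(\phi,Z_{\mathrm O})=\mathbb E_{\theta'}(\phi,Z_{\mathrm O})+O(\|\theta_{\mathrm X}\|^4).$$

Since $\mathrm O$ is a local set, $\mathbb E_{\theta'}\phi=\Phi(\mu_{\mathrm O}(\theta'),0,0)$. This gives (B.3) with $\theta_{\mathrm X}$ in place of $\mu_{\mathrm X}$ in the remainder.

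Finally, $\theta_{\mathrm X}=0$ implies $\mu_{\mathrm X}=0$ by sign symmetry. The local inverse of $\mu$ then preserves this subspace too, so $\|\theta_{\mathrm X}\|=O(\|\mu_{\mathrm X}\|)$. This proves (B.3). ∎

### B.4 Summation

Let $\Phi_\alpha\ne0$ and $|\alpha|=k$. By Lemma 3, the probes take at least four of the at most $2k$ endpoints. Hence $k\ge2$, and $\alpha$ involves at most $k-2$ time points and at most $(k-2)/2$ cells.

Choose the cells first and then the points in them. This gives a list of at most $B'^{(k-2)/2}(kL')^{k-2}$ local sets, each with at most $4k^2$ coordinates, such that every such $\alpha$ is supported on one of them. Each of these sets supports at most $(4k^2)^k$ multi-indices of size $k$.

By Lemma 2, $\Phi_\alpha^2\le(Ck^8)^k$. Also $\alpha!\le k^k$. The hypothesis of the theorem implies $D'\le N/2$, so $(N)_k\ge(N/2)^k$. Altogether,

$$N\sum_{|\alpha|\le D'}\frac{\alpha!\,\Phi_\alpha^2}{(N)_{|\alpha|}}\le\frac1N\sum_{k=2}^{D'}(Ck^{12})^2\left(\frac{Ck^{12}\sqrt{B'}\,L'}{N}\right)^{k-2}.$$

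Since $k\le3D$, the last bracket is at most $1/2$ when the constant $c$ in the theorem is small. The right side is then at most $C/N$. Lemma 1 gives (B.2), and the theorem is proven. ∎

## C Proof of Theorem 1

Part (i) is Theorem 2 with $\epsilon=(\log n)^{-3}$.

### C.1 Part (ii)

Let $D=\lfloor n^{\delta/30}\rfloor$. The assumptions give $B\ge n^\delta$. Since $T^*\le nr$, they also give $r\ge n^{2\delta}$. In each of two cases, we choose a model (7) with $N\to\infty$ to which Theorem 3 applies, and in which (3) fails with probability at most $\exp(-n^{\delta/4})$.

*Case $T^*=r^2/L$.* Let the cells be the windows. Let $m$ be the least power of two that is at least $\max(2,n/r)$. Then $N\ge r/2$ and $B'L'^2=TL\le n^{-\delta}r^2$, so Theorem 3 applies.

We verify (3) using only $m\ge\max(2,n/r)$ and $B\ge n^\delta$. The matrix $\mathbb EK$ vanishes between groups, and within a group

$$\mathbb EK_{\omega\omega'}=\frac{\mathbf 1_{\omega=\omega'}}{16}+\frac{\langle\omega,\omega'\rangle}{16d^2}.$$

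By Hoeffding's inequality, with the required probability every entry of $K$ is within $n^{-\delta/3}$ of its mean.

Fix $i\ne j$, put $u=e_i-e_j$, and let $\omega$ be the label of $i$. If $i$ and $j$ share a group, choose a coordinate $l$ where their labels differ. Otherwise choose any $l$. Define $z_{\omega'}=\omega_l\omega'_l/m$ on the group of $i$, and $z=0$ elsewhere. Then

$$\|z\|_1=1,\qquad\|z\|^2\le r/n,\qquad u^\top Kz\ge\frac1{16d^2}-2n^{-\delta/3}.$$

We have $z^\top K_rz\le1$, $u^\top(K-K_r)u\le4$ and $z^\top(K-K_r)z\le\gamma$. Applying Cauchy–Schwarz to $K_r$ and $K-K_r$ separately gives

$$u^\top Kz\le(u^\top K_ru)^{1/2}+2\sqrt\gamma.$$

Since $d\le\log_2n$ and $\sqrt\gamma=(\log n)^{-5/2}$, condition (3) follows for large $n$.

*Case $T^*=\min(n\sqrt r,n^2/L)$.* Take $d=0$, so that $N=n$. Distribute the windows cyclically among $B'=\min(B,\lfloor r/\log n\rfloor)$ cells. Then $L'\le2T/B'$, and

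$$B'L'^2\le\max(4TL,\ 8T^2\log n/r)\le8n^{2-\delta}$$

for large $n$. So Theorem 3 applies.

Here $K=\Xi\Omega\Xi^\top/16$, where $\Xi$ is an $n\times B'$ matrix of independent signs and $\Omega$ is diagonal with entries at least $1/(2B')$. Since $B'=o(n)$, we have $\Xi^\top\Xi\succeq nI/2$ with probability at least $1-2e^{-cn}$ [21, Theorem 4.6.1]. The nonzero eigenvalues of $K$ are then at least $n/(64B')$, so $K_r=K$.

Since $B'\ge n^\delta$, Hoeffding's inequality shows that, with the required probability, any two rows of $\Xi$ differ in at least $B'/4$ places. The left side of (3) is then at least $1/32$.

*Restriction to the class.* Let $\mathcal G$ be the event (3). It depends only on the variances, so (B.1) remains valid with $\mathbf 1_{\mathcal G}$ inserted in every expectation.

Each $v_i(t)$ is a function of $d+1$ signs. Hence $\bar f$ is a polynomial of degree at most $k=(D+4)(d+2)$ in independent signs and Gaussians. By hypercontractivity [15], $\mathbb E\bar f^4\le9^k(\mathbb E\bar f^2)^2$. Since $k=o(n^{\delta/4})$, Cauchy–Schwarz gives

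$$\mathbb E\bar f^2\mathbf 1_{\mathcal G^c}=o(1)\,\mathbb E\bar f^2.$$

Put $u^2=\mathbb E\bar f^2/n$. From (B.1), (B.2) and $\mathbb E\tau^2=1$, we obtain

$$\mathbb E[\operatorname{err}(\hat\Pi)\mathbf 1_{\mathcal G}]\ge\Pr(\mathcal G)-o(1)u+(1-o(1))u^2\ge1-o(1).$$

So some fixed $A$ and $F$ in the class give expected error at least $1-o(1)$.

### C.2 Part (iii)

For a unit vector $a$, let $\pi_b^{(k)}(a)$ be the average of $\min\{(a^\top x(t))^2,\log^2n\}$ over part $k$ of window $b$. Put

$$\hat g(a)=\frac1B\sum_b\pi_b^{(1)}(a)\,\pi_b^{(2)}(a),\qquad g(a)=\frac1B\Big\|\sum_j(a^\top a_j)^2V_j\Big\|^2,$$

where $V_j\in\mathbb R^B$ lists the variances of source $j$. By the sub-Gaussian tail bound, $\mathbb E\hat g(a)=g(a)+O(1/n)$.

Changing one sample changes $\hat g(a)$ by at most $C\log^4n/T$. Take a $1/n$-net of the sphere with at most $(3n)^n$ points. McDiarmid's inequality and $T\ge n^{1+\delta}$ give $|\hat g-g|\le Cn^{-\delta/3}$ on the whole net, with probability tending to one. Redefine $\hat g$ off the net by its value at a nearest net point. Since $g$ has a bounded Lipschitz constant, the bound then holds everywhere.

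Choose an orthonormal basis $\hat a_1,\dots,\hat a_n$ that maximizes $\sum_i\hat g(\hat a_i)$. As in [9], we use the fact that the numbers $Q_{ij}=(\hat a_i^\top a_j)^2$ form a doubly stochastic matrix. By (3),

$$Cn^{1-\delta/3}\ge\sum_jg(a_j)-\sum_ig(\hat a_i)=\frac1{2B}\sum_{i,j,k}Q_{ij}Q_{ik}\|V_j-V_k\|^2\ge\frac\gamma2\Big(n-\sum_{i,j}Q_{ij}^2\Big).$$

The error of the corresponding projector is $2-\frac2n\sum_{ij}Q_{ij}^2\le Cn^{-\delta/3}/\gamma$, which tends to zero. ∎
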